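\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cq}{\mathcal{C}}
\newcommand{\Hilb}{\mathcal{H}}
\newcommand{\J}{\mathcal{J}}

\title{Lower bounds for constraint-preserving linear discretizations\\ of Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-dimensional Gaussian process (GP) models enforce inequality constraints everywhere by means of a tensor grid of knots, whose size is exponential in the number of active variables. Their convergence theory relies on a linear discretization that maps the constraint set into itself. We study how much any other map with this property can gain. Consider weighted ANOVA product kernels with a smooth stationary factor and square-summable weights, under non-negativity, monotonicity or componentwise convexity. We prove that the best tensor grid on a subset of the variables is optimal among all such maps of rank $N$, up to a factor independent of $N$ and of the dimension. For the squared exponential kernel with length-scales $j^\alpha$, $\alpha>1/2$, under monotonicity and in dimension at least $4\log_2(4N)$, the best uniform error has order $(\log N)^{1/2-\alpha}$. Without the constraint it decays polynomially. For monotone or componentwise convex sums over overlapping blocks, the best rate is governed by the largest connected component of the blocks. Finally, we characterize the knot sets, meeting every facet of the cube, that admit a linear monotonicity-preserving interpolation reproducing affine functions. All the lower bounds require the constraint to be preserved for every continuous function. They concern the prior and worst-case data, not a fixed dataset.
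\end{abstract}

\section{Introduction}

Gaussian process (GP) regression is a standard way to emulate a function that is expensive to evaluate \cite{RW}. Such a function is often known to be non-negative, monotone or convex. The models of \cite{LBDR,MB} use this information by replacing the GP with its piecewise multiaffine interpolant on a tensor grid. Finitely many linear inequalities on the values at the knots then enforce the constraint on the whole domain.

The size of the grid is the bottleneck. Bachoc, L\'opez-Lopera and Roustant \cite{BLR} reduce it with the MaxMod algorithm, which selects the active variables and gives each of them its own knots. They keep the tensor structure, which they regard as necessary, so $d$ active variables still cost at least $2^d$ knots. Later work reaches higher dimensions by assuming that the prior is additive \cite{LBR} or is a sum over disjoint blocks of variables \cite{Der}. Upper bounds on the error of the mode are given in \cite{GBL}, in dimension one.

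The convergence results of \cite{BLR,BGM,GBL} share one hypothesis, called stability by projection in \cite{BLR}: the discretization maps the constraint set into itself. In this paper, we ask whether another linear discretization with this property can do better than the grids searched by MaxMod. We allow arbitrary knots, basis functions and linear functionals.

For product kernels, little can be gained. For weighted ANOVA kernels with a smooth stationary factor, and for each of the three constraints, we determine the best error of a stable discretization of rank $N$ (Theorem~\ref{thm:anova}). It is attained, up to a constant, by selecting variables and allocating equispaced knots to them. The constant depends on the weights only through the largest one and a bound on their sum of squares. For the squared exponential kernel under monotonicity, which is the setting of the synthetic experiments of \cite{BLR}, the uniform error is at least of the order of the error made by discarding all but about $\log_2N$ variables (Theorem~\ref{thm:se}). With polynomially growing length-scales and in high dimension, stability thus turns a polynomial rate into a logarithmic one (Corollary~\ref{cor:log}).

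We also locate the limit of additive constructions. For monotonicity and componentwise convexity, in fixed dimension, the best rate of a stable discretization on sums over overlapping blocks is obtained by merging all blocks that overlap (Theorem~\ref{thm:blocks}). Lastly, we examine whether knots must be tensorized. We characterize the knot sets, meeting every facet of the cube, that carry a linear interpolation preserving monotonicity and reproducing affine functions (Theorem~\ref{thm:knots}). There are locally refined examples in two variables, but every three-dimensional cell of knots belongs to a full tensor block.

Our lower bounds descend from Korovkin's method of testing positive operators on quadratic functions \cite{Kor}. The resulting $N^{-2}$ barrier for positive operators of rank $N$ is due to Videnskii \cite{Vid} and to Vasiliev and Guendouz \cite{VG}. For non-negativity in fixed dimension, our rate is of this classical type. The closest work we know is that of Sidorov \cite{Sid}. It gives the same barrier, in one variable and for the error on the $k$th derivative, for operators preserving the sign of that derivative. Here the error is measured on the function, and the constraints in the different variables interact. In Theorems~\ref{thm:anova} and~\ref{thm:se} the constants are also uniform in the dimension. The use of signed bumps to bound a rank is standard in the theory of widths \cite{Pin}, and weighted kernels come from \cite{SW}. The curse of dimensionality of \cite{HNW} has another cause, since it concerns all bounded monotone or convex functions, with no smoothness. In our squared exponential example, unconstrained methods converge at a polynomial rate, in line with \cite{FHW}.

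The scope of the results is set by the stability hypothesis. They do not cover models that impose the constraint on a truncated expansion without asking the truncation to preserve it, such as \cite{Jen}. They do not say that the greedy search of MaxMod finds the best grid.

Section~\ref{sec:setting} defines the discretizations and their errors. Section~\ref{sec:lower} states the lower bounds and the matching upper bounds. Section~\ref{sec:knots} describes the admissible knot sets, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:rank} establishes the main technical inequality, and Appendix~\ref{app:proofs} contains the other proofs.

\section{Stable discretizations of Gaussian processes}\label{sec:setting}

\subsection{Constraint sets and stability}

Let $\Omega=[0,1]^D$, and let $C(\Omega)$ be the space of continuous functions on $\Omega$. We write $\Cq_0$, $\Cq_1$ and $\Cq_2$ for its cones of non-negative, componentwise non-decreasing and componentwise convex functions. A function of class $C^q$ belongs to $\Cq_q$ if and only if $\partial_j^qf\ge0$ for all $j$.

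\begin{definition}[stable discretization]
A \emph{discretization} is a linear map $\pi:C(\Omega)\to C(\Omega)$ of finite rank. It is \emph{$q$-stable} if $\pi(\Cq_q)\subseteq\Cq_q$. It is an \emph{interpolation with knots $T$} if $T\subset\Omega$ is finite and $\pi f=\sum_{t\in T}f(t)\phi_t$, with $\phi_t(t')=\mathbf 1_{t=t'}$ for $t,t'\in T$.
\end{definition}

The rank is the number of basis functions. Boundedness constraints fall under $q=0$ in two cases: when $\pi$ preserves $\{0\le f\le b\}$ for some $b>0$, and when it preserves $\{a\le f\le b\}$ for some $a<b$ and reproduces constants.

\subsection{Tensor grids and block-additive models}

For $m\ge2$, let $P_m$ be piecewise linear interpolation at $m$ equispaced knots of $[0,1]$, including $0$ and $1$. Let $P_1f=f(0)$. For a vector $\underline m=(m_1,\dots,m_D)$ of positive integers, put
\[
\pi_{\underline m}=P_{m_1}\otimes\dots\otimes P_{m_D}.
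\]
This is the model of \cite{BLR} with active variables $\{j:m_j\ge2\}$. Its rank is $\prod_jm_j$. It is $q$-stable for $q=0,1,2$, because each $P_m$ preserves non-negativity, monotonicity and convexity.

Given disjoint sets of variables $K_1,\dots,K_p$, let $\pi^{(l)}$ be the map $\pi_{\underline m}$ with $m_j=m$ on $K_l$ and $m_j=1$ elsewhere. The block-additive discretization
\begin{equation}\label{eq:blockadd}
\pi f=f(0)+\sum_{l=1}^p\big(\pi^{(l)}f-f(0)\big)
\end{equation}
is $q$-stable for $q=1,2$. On sums over these blocks, it is the projection used in \cite{Der,LBR}.

\subsection{Approximation errors}

Let $k_D$ be a continuous kernel on $\Omega$, with reproducing kernel Hilbert space (RKHS) $\Hilb$. Define
\begin{align*}
\sigma_\pi(x)&=\sup\{|f(x)-\pi f(x)|:\ \|f\|_\Hilb\le1\},\\
e_\pi(x)&=\sup\{|f(x)-\pi f(x)|:\ \|f\|_\Hilb\le1,\ f\in\Cq_q\}.
\end{align*}
Both functions are lower semicontinuous, and $e_\pi\le\sigma_\pi$. If $\pi$ is bounded and $\xi$ is a centered continuous GP with kernel $k_D$, then $\sigma_\pi(x)$ is the standard deviation of $\xi(x)-\pi\xi(x)$.

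\section{Lower bounds}\label{sec:lower}

Throughout this section, $\gamma_1\ge\dots\ge\gamma_D>0$ measure the influence of the variables, and $\sum_j\gamma_j^2\le\Gamma$.

\subsection{Optimality of variable selection and knot allocation}

\begin{condition}[weighted ANOVA kernel]\label{cond:anova}
We have $k_D(x,y)=\prod_{j=1}^D\big(1+\gamma_j^2k(x_j-y_j)\big)$. Here $k$ is a stationary correlation function on $\R$ whose spectral density is continuous and positive and has a finite fourth moment.
\end{condition}

The squared exponential correlation and the Mat\'ern correlations with smoothness $\nu>2$ are possible choices of $k$. For $N\ge1$, let
\[
E_N=\min\Big\{\Big(\sum_{j=1}^D\gamma_j^2m_j^{-4}\Big)^{1/2}:\ m_1,\dots,m_D\in\{1,2,\dots\},\ \prod_{j=1}^Dm_j\le N\Big\}.
\]

\begin{theorem}[optimality of tensor grids]\label{thm:anova}
Let Condition~\ref{cond:anova} hold and let $q\in\{0,1,2\}$. There are $c,C>0$, depending only on $k$, $\gamma_1$ and $\Gamma$, such that the following holds for all $D$ and $N$.
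\begin{enumerate}
\item Every $q$-stable discretization $\pi$ of rank at most $N$ satisfies $\int_\Omega e_\pi(x)\,dx\ge cE_N$.
\item If $\underline m$ attains the minimum in $E_N$, then $\sup_\Omega\sigma_{\pi_{\underline m}}\le CE_N$.
\end{enumerate}
\end{theorem}

The lower bound is for the weakest of our criteria and the upper bound is for the strongest. Hence $E_N$ is also the optimal order of the root integrated mean square error of $\pi\xi$. Free knots, local refinement, smoother bases and the maps \eqref{eq:blockadd} can gain at most a constant factor, as long as they are stable.

The theorem also limits error bounds for the mode that are uniform in the data. Let $\pi$ be an interpolation with knots $T$, and write $Y_\alpha=\sum_t\alpha_t\phi_t$. Given data $(x^{(i)},y_i)_{i\le n}$ and a noise variance $v>0$, the noisy mode $\widehat Y$ and the constrained smoother $Y_{\mathrm{opt}}$ minimize
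\[
\alpha^\top k_D(T,T)^{-1}\alpha+\frac1v\sum_{i}\big(Y_\alpha(x^{(i)})-y_i\big)^2
\qquad\text{and}\qquad
\|Y\|_\Hilb^2+\frac1v\sum_{i}\big(Y(x^{(i)})-y_i\big)^2
\]
over $Y_\alpha\in\Cq_q$ and $Y\in\Hilb\cap\Cq_q$, respectively.

\begin{corollary}[worst-case error of the mode]\label{cor:mode}
In the setting of Theorem~\ref{thm:anova}, let $\pi$ be a $q$-stable interpolation with at most $N$ knots. There are $f\in\Cq_q$ with $\|f\|_\Hilb\le1$, a noise variance and a finite design with repetitions, all depending on $\pi$, such that the data $y_i=f(x^{(i)})$ give $\|\widehat Y-Y_{\mathrm{opt}}\|_\infty\ge cE_N/2$.
\end{corollary}

\subsection{The squared exponential kernel}

We now consider
\begin{equation}\label{eq:se}
k_D(x,y)=\exp\Big(-\frac12\sum_{j=1}^D\gamma_j^2(x_j-y_j)^2\Big).
\end{equation}
Freezing the variables after the $d$th one causes an error of at most $(\sum_{j>d}\gamma_j^2)^{1/2}$, and a tensor grid with $N$ knots has at most $\log_2N$ active variables. Every monotonicity-preserving discretization suffers from nearly the same restriction.

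\begin{theorem}[number of variables that can be resolved]\label{thm:se}
Let $k_D$ be given by \eqref{eq:se} and let $\delta>0$. There is $c>0$, depending only on $\delta$, $\gamma_1$ and $\Gamma$, such that every $1$-stable discretization of rank at most $N$, with $N\ge1$, satisfies
\[
\sup_\Omega\sigma_\pi\ \ge\ c\,\Big(\sum_{j>(1+\delta)\log_2(4N)}\gamma_j^2\Big)^{1/2}.
\]
\end{theorem}

\begin{corollary}[logarithmic rate]\label{cor:log}
Let $\gamma_j=j^{-\alpha}$ with $\alpha>1/2$, let $N\ge2$ and let $D\ge4\log_2(4N)$. Assume either Condition~\ref{cond:anova} with $q\in\{0,1,2\}$, or \eqref{eq:se} with $q=1$. Then
\[
c\,(\log N)^{1/2-\alpha}\ \le\ \inf_\pi\ \sup_\Omega\sigma_\pi\ \le\ C\,(\log N)^{1/2-\alpha},
\]
where the infimum is over the $q$-stable discretizations of rank at most $N$. In the case \eqref{eq:se}, the infimum over all discretizations of rank at most $N$ is at most $C_\beta N^{-\beta}$, for every $\beta<\alpha-1/2$. The constants do not depend on $N$ or $D$.
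\end{corollary}

For the kernel \eqref{eq:se} with these length-scales, a small error $\varepsilon$ in high dimension thus requires $\exp(c\,\varepsilon^{-2/(2\alpha-1)})$ basis functions if monotonicity is preserved. A power of $1/\varepsilon$ suffices otherwise.

\subsection{Overlapping blocks}

Let $\mathcal B$ be a non-empty family of non-empty subsets of $\{1,\dots,D\}$, called blocks. Two variables are \emph{linked} if they belong to a common block. Let $d^\star$ be the largest size of a connected component of the resulting graph on $\bigcup\mathcal B$. Let $\varepsilon_{\mathcal B}(\pi)$ be the maximum of $\|p-\pi p\|_\infty$ over the monomials $p$ of degree at most four whose variables lie in a single block.

\begin{theorem}[overlapping blocks]\label{thm:blocks}
Let $q\in\{1,2\}$. There are $c,C>0$, depending only on $D$, such that the following holds.
\begin{enumerate}
\item Every $q$-stable discretization of rank at most $N$, with $N\ge1$, satisfies $\varepsilon_{\mathcal B}(\pi)\ge cN^{-2/d^\star}$.
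\item For $N\ge D2^D$, some map \eqref{eq:blockadd} of rank at most $N$ satisfies $\|f-\pi f\|_\infty\le CN^{-2/d^\star}\max_j\|\partial_j^2f\|_\infty$ for every $C^2$ function of the form $f(x)=\sum_{B\in\mathcal B}f_B(x_B)$.
\end{enumerate}
\end{theorem}

For the blocks $\{1,2\},\{3,4\},\dots$ the rate is $N^{-1}$. For the blocks $\{1,2\},\{2,3\},\dots,\{D-1,D\}$ it is $N^{-2/D}$, as for a full tensor grid.

\begin{remark}
Stability is required here on all of $\Cq_q$, which suits a prior with full support. If the prior is exactly a sum over $\mathcal B$, one may restrict $\pi_{(m,\dots,m)}$ to such sums. The restriction has rank at most $\sum_Bm^{|B|}$, and Theorem~\ref{thm:blocks} does not apply to it.
\end{remark}

\section{Admissible sets of knots}\label{sec:knots}

\subsection{Characterization under monotonicity constraints}

Let $T\subset\Omega$ be finite, and assume that each coordinate projection $T_j$ contains $0$ and $1$. We view $G=\prod_jT_j$ as a grid graph. A \emph{gap} $a$ consists of a direction $j$ and two consecutive points of $T_j$. An edge of $G$ is determined by the gap $a$ that it crosses and by its position $z\in\prod_{i\ne j}T_i$. We let $T_a$ be the set of positions $z$ for which both ends of this edge are in $T$. A \emph{box} is a product of sets of consecutive points of the $T_i$.

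\begin{theorem}[knots for monotone interpolation]\label{thm:knots}
There is a $1$-stable interpolation with knots $T$ that reproduces affine functions if and only if $T$ is connected in $G$ and every $T_a$ is a box. In that case:
\begin{enumerate}
\item it can be chosen so that $\pi f\in\Cq_1$ if and only if $f$ is non-decreasing along the edges of $T$;
\item it can also be $0$-stable only if $T=G$;
\item if $T$ contains the eight vertices of a three-dimensional cell of $G$, then they lie in a box $B\subseteq T$ such that every edge of $T$ crossing a gap of $B$ is an edge of $B$.
\end{enumerate}
\end{theorem}

For example, the band $\{(i/m,j/m):0\le i,j\le m,\ |i-j|\le1\}$ is admissible. It has $3m+1$ knots and contains the $m$ diagonal cells of a grid with $(m+1)^2$ points. Thus monotonicity alone does not force tensor or block-additive knots. On the other hand, the sparse grid $\{0,\frac12,1\}^2\setminus\{(\frac12,\frac12)\}$ is not admissible. Neither is the union of $\{0,1\}^2\times\{0\}$ and $\{0\}\times\{0,1\}^2$.

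\subsection{A converse for the multiaffine extension}

Let $F=\prod_jF_j$, where each $F_j\subseteq[0,1]$ is closed and contains $0$ and $1$. For $x\in\Omega$, let $x_j^-\le x_j\le x_j^+$ be the nearest points of $F_j$ on each side. The multiaffine extension of $f\in C(F)$ takes at $x$ the value of the multiaffine interpolant of $f$ on $\prod_j\{x_j^-,x_j^+\}$. It was introduced in \cite{BLR}, where it is shown to preserve the three constraints. Neither the product structure nor the formula can be changed.

\begin{proposition}\label{prop:ext}
Let $F\subseteq\Omega$ be closed and contain $\{0,1\}^D$. Let $P:C(F)\to C(\Omega)$ be linear, with $Pf=f$ on $F$. Assume that $P(f_{|F})\in\Cq_q$ for all $f\in\Cq_q$ and all $q\in\{0,1,2\}$. Then $F$ is a product set and $P$ is the multiaffine extension.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

For weighted ANOVA kernels, the models searched by MaxMod are optimal among stable linear discretizations, up to a dimension-free constant. The same holds in the uniform norm for the squared exponential kernel under monotonicity, in the regime of Corollary~\ref{cor:log}. In these settings, a better rate for the discretized prior requires giving up linearity or exact stability. We leave open the analogues of Theorems~\ref{thm:se} and~\ref{thm:knots} for componentwise convexity.

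\appendix

\section{A lower bound on the rank of a stable discretization}\label{app:rank}

We use $y$ for the argument of a test function and $x$ for the point where its image is evaluated. Fix a smooth probability density $\chi$ supported in $[1/4,1/2]$, and let $\mu$ be the probability measure on $\Omega$ with density $\chi(x_1)$. For $0<\tau\le1/8$ and $x_1\le1/2$, put
\[
L_xf=\Delta^q(\pi f)(x),\qquad\text{where}\quad\Delta f(x)=\frac{f(x_1+\tau,x_2,\dots,x_D)-f(x)}{\tau}.
\]
If $\pi$ is $q$-stable, then $L_x\ge0$ on $\Cq_q$. We say that $F$ \emph{dominates} $f$ if $F+f$ and $F-f$ are in $\Cq_q$. In that case $|L_xf|\le L_xF$.

Two elementary facts will be used repeatedly. First, moving the differences onto the weight gives, for $R\in C([0,1])$ and $r\in\{0,1,2\}$,
\begin{equation}\label{eq:parts}
\Big|\int t^r\chi(t)\,\Delta^qR(t)\,dt\Big|\le\big\|(t^r\chi)^{(q)}\big\|_\infty\int_0^1|R(t)|\,dt .
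\end{equation}
The bound does not depend on $\tau$. Second, let $(\Lambda_x)_{x\in X}$ be finitely many linear functionals of $\pi f$. Suppose that for every $\theta\in\{-1,1\}^X$ there is $f$ with $\theta_x\Lambda_xf>0$ for all $x$. Then the $\Lambda_x$ are linearly independent, as one sees by taking for $\theta$ the signs of the coefficients of a relation. Hence $\operatorname{rank}\pi\ge|X|$. We call this the \emph{sign argument}.

Fix smooth functions $w,g_0,g_1,g_2$ on $[0,1]$ such that
\begin{equation}\label{eq:system}
w\ge1,\qquad g_r^{(q)}(u)=u^rw(u),\quad r=0,1,2 .
\end{equation}
When no variable is specified, $g_r$ is seen as a function of $y_1$. Let $M=0$ if $q=0$. Otherwise let $M=1+\|g_0\|_\infty\max_p\|(wp)^{(q)}\|_\infty$, where $p(u)$ ranges over $1$, $u$ and $(u-t)^2$ for $t\in[0,1]$. Define
\begin{align*}
U_{1,x}(y)&=g_2(y_1)-2x_1g_1(y_1)+x_1^2g_0(y_1),\\
U_{j,x}(y)&=g_0(y_1)w(y_j)(y_j-x_j)^2+Mg_0(y_j),\qquad j\ge2 .
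\end{align*}
These functions belong to $\Cq_q$, and more precisely
\begin{equation}\label{eq:U}
\partial_1^qU_{j,x}\ge w(y_1)(y_j-x_j)^2\quad(j\ge1),\qquad\qquad\partial_j^qU_{j,x}\ge1\quad(j\ge2,\ q\ge1).
\end{equation}
The accuracy of $\pi$ in each variable is measured by
\[
\varepsilon_1=\sum_{r=0}^2\|g_r-\pi g_r\|_{L^1(\Omega)},\qquad\qquad
\varepsilon_j=\sup_{0<\tau\le1/8}\int L_xU_{j,x}\,d\mu(x)\quad(j\ge2).
\]

\begin{proposition}[rank inequality]\label{prop:rank}
There is $c_0>0$, depending only on $q$, $\chi$ and the functions in \eqref{eq:system}, with the following property. Let $\pi$ be $q$-stable and let $1\in\J\subseteq\{1,\dots,D\}$. If $0<s_j\le c_0$ and $\varepsilon_j\le s_j^2$ for all $j\in\J$, then
\[
\operatorname{rank}\pi\ge\prod_{j\in\J}\frac{c_0}{s_j}.
\]
\end{proposition}

\begin{proof}
Let $d=|\J|$, $A=(32\|\chi\|_\infty)^{1/2}$ and $\tau=As_1$. We require $c_0\le1/(8A)$, so that $\tau\le1/8$.

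\emph{Step 1: a large set of good points.} The number $\Delta^qg_0(x)$ is an average of $w$, so it is at least $1$. Moreover,
\[
\int|L_xg_0-\Delta^qg_0(x)|\,d\mu(x)\le\|\chi\|_\infty(2/\tau)^q\varepsilon_1\le4\|\chi\|_\infty/A^2=1/8 .
\]
Hence $\mu(L_xg_0<1/2)\le1/4$. Next, $(\Delta^qU_{1,x})(x)$ is an average of $w(u)(u-x_1)^2$ over $[x_1,x_1+q\tau]$, so it is at most $4\|w\|_\infty\tau^2$. Applying \eqref{eq:parts} to the errors $g_r-\pi g_r$, we obtain $\int L_xU_{1,x}\,d\mu\le C_1s_1^2$ for a constant $C_1\ge1$. Put
\[
F_x=\sum_{j\in\J}s_j^{-2}U_{j,x}\in\Cq_q .
\]
Then $L_xF_x\ge0$ and $\int L_xF_x\,d\mu\le C_1d$. By Markov's inequality, the set
\[
\mathcal G=\{x\in\Omega:\ x_1\le1/2,\ L_xg_0\ge1/2,\ L_xF_x\le4C_1d\}
\]
satisfies $\mu(\mathcal G)\ge1/2$.

\emph{Step 2: packing.} Let $\rho(x,y)^2=\sum_{j\in\J}(x_j-y_j)^2/s_j^2$, $K=(480C_1\|w\|_\infty)^{1/2}$ and $R=K\sqrt d$. Take a maximal set $X\subseteq\mathcal G$ whose points are at mutual $\rho$-distance at least $2R$. It is finite, and the balls of radius $2R$ around its points cover $\mathcal G$. The Euclidean unit ball of $\R^d$ has volume at most $(5/\sqrt d)^d$. So each of these balls has $\mu$-measure at most $\|\chi\|_\infty\prod_{j\in\J}(10Ks_j)$. If $c_0\le1/(20K\|\chi\|_\infty)$, this gives $|X|\ge\prod_{j\in\J}c_0/s_j$.

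\emph{Step 3: signs.} Given $\theta\in\{-1,1\}^X$, define the $C^2$ function
\[
h(y)=\sum_{x\in X}\theta_x\big(1-\rho(x,y)^2/R^2\big)_+^3 .
\]
At most one term is non-zero at any $y$. For $x\in X$, $y\in\Omega$ and $j\in\J$, we therefore have
\[
|h(y)-\theta_x|\le\frac{3\rho(x,y)^2}{R^2},\qquad|\partial_jh(y)|\le\frac{6}{R^2s_j^2},\qquad|\partial_j^2h(y)|\le\frac{30}{R^2s_j^2}.
\]
The second bound uses that coordinates differ by at most $1$. Let $f$ be the $q$-fold primitive in $y_1$, starting from $0$, of $w(y_1)h(y)$. Let $\kappa=30\|w\|_\infty/R^2$. By \eqref{eq:U},
\[
|\partial_1^q(f-\theta_xg_0)|=w(y_1)|h-\theta_x|\le\kappa\,\partial_1^qF_x .
\]
If $q\ge1$ and $j\in\J\setminus\{1\}$, then also $|\partial_j^q(f-\theta_xg_0)|\le\kappa s_j^{-2}\le\kappa\,\partial_j^qF_x$. None of these functions depends on the variables outside $\J$. So $\kappa F_x$ dominates $f-\theta_xg_0$, and
\[
|L_xf-\theta_xL_xg_0|\le4\kappa C_1d=1/4 .
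\]
Thus $\theta_xL_xf\ge1/4$ for all $x\in X$, and the sign argument concludes the proof.
\end{proof}

\section{Proofs}\label{app:proofs}

We use the following standard facts on RKHSs \cite{BT,Wen}. The RKHS of a product of kernels in separate variables is the tensor product of their RKHSs. For a sum of kernels, $\|\sum_if_i\|^2\le\sum_i\|f_i\|_i^2$. A stationary kernel on $\R$ with a continuous positive spectral density has in its RKHS every real function whose Fourier transform is smooth and compactly supported. We call such functions \emph{band-limited}. They are stable under differentiation and under multiplication by polynomials. In each proof, $C$ denotes a constant with the dependence allowed by the statement, and it may change from line to line.

\begin{proof}[{\bf Proof of Theorem~\ref{thm:anova}}]
\emph{Lower bound.} Let $w(u)=\int\cos(\omega u)\zeta(\omega)\,d\omega$, where $\zeta\ge0$ is smooth and supported in $[1/2,1]$. We scale $\zeta$ so that $w\ge1$ on $[0,1]$. The Fourier transform of $u^rw(u)$ is smooth and supported in $\{1/2\le|\omega|\le1\}$. Dividing it by $(i\omega)^q$ gives a band-limited $g_r$ satisfying \eqref{eq:system}.

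For $r=0,1,2$ and $j\ge2$, set
\[
\psi_{1,r}=g_r(y_1),\qquad\psi_{1,3}=0,\qquad\psi_{j,r}=g_0(y_1)w(y_j)y_j^r+Mg_0(y_j),\qquad\psi_{j,3}=g_0(y_j).
\]
All these functions are in $\Cq_q$. Write $R_{j,r}=\psi_{j,r}-\pi\psi_{j,r}$. For $j\ge2$,
\[
U_{j,x}=\psi_{j,2}-2x_j\psi_{j,1}+x_j^2\psi_{j,0}+M(2x_j-x_j^2)\psi_{j,3}\qquad\text{and}\qquad(\Delta^qU_{j,x})(x)=0 .
\]
So \eqref{eq:parts} gives $\varepsilon_j\le C\sum_{r=0}^3\|R_{j,r}\|_{L^1}$. This also holds for $j=1$.

Expand $k_D=\sum_B\gamma_B^2\prod_{j\in B}k(x_j-y_j)$, where $B\subseteq\{1,\dots,D\}$ and $\gamma_B=\prod_{j\in B}\gamma_j$. Using the terms $B=\{j\}$ and $B=\{1,j\}$, we find
\[
\Big\|\sum_ja_j\gamma_j\psi_{j,r}\Big\|_\Hilb^2\le C\sum_ja_j^2 .
\]
When all $a_j\ge0$, this function is in $\Cq_q$. Fix $x$, and take for $a$ the positive part and then the negative part of $(\gamma_jR_{j,r}(x))_j$. This gives $(\sum_j\gamma_j^2R_{j,r}(x)^2)^{1/2}\le Ce_\pi(x)$. By Minkowski's integral inequality,
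\begin{equation}\label{eq:eps}
\Big(\sum_j\gamma_j^2\varepsilon_j^2\Big)^{1/2}\le C\int_\Omega e_\pi(x)\,dx .
\end{equation}

If $\varepsilon_1\ge c_0^2$, the claim follows from \eqref{eq:eps} and $E_N\le\sqrt\Gamma$. Otherwise $\J=\{j:\varepsilon_j<c_0^2\}$ contains $1$. For $j\in\J$ we have $\varepsilon_j>0$, since otherwise Proposition~\ref{prop:rank} would apply with arbitrarily small $s_j$. Let $m_j=\lfloor c_0/\sqrt{\varepsilon_j}\rfloor$ for $j\in\J$, and $m_j=1$ for the other $j$. Proposition~\ref{prop:rank} gives $\prod_jm_j\le N$. Also $m_j^{-2}\le4\varepsilon_j/c_0^2$ for every $j$. Hence $E_N\le4c_0^{-2}(\sum_j\gamma_j^2\varepsilon_j^2)^{1/2}$, and \eqref{eq:eps} concludes.

\emph{Upper bound.} Fix $x$. On the RKHS of $k$, consider the functionals $a_j(f)=f(x_j)$ and $b_j(f)=P_{m_j}f(x_j)$. Both have norm at most $1$. By the moment assumption, the second derivatives of the functions in the unit ball are uniformly bounded. Thus $\|a_j-b_j\|\le Cm_j^{-2}$, which is trivial for $m_j=1$. The $P_{m_j}$ reproduce constants, so the expansion of $k_D$ gives
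\[
\sigma_{\pi_{\underline m}}(x)^2=\sum_B\gamma_B^2\Big\|\bigotimes_{j\in B}a_j-\bigotimes_{j\in B}b_j\Big\|^2\le C\sum_B\gamma_B^2|B|\sum_{j\in B}m_j^{-4}\le C\prod_i(1+2\gamma_i^2)\sum_j\gamma_j^2m_j^{-4}.
\]
We used a telescoping sum, the Cauchy--Schwarz inequality and $|B|\le2^{|B|-1}$. The product is at most $e^{2\Gamma}$.
\end{proof}

\begin{proof}[{\bf Proof of Corollary~\ref{cor:mode}}]
By Theorem~\ref{thm:anova}, there are $x\in\Omega$ and $f\in\Cq_q$ with $\|f\|_\Hilb\le1$ and $|f(x)-\pi f(x)|>3cE_N/4$. Observe $f$ once at $x$ and $n'$ times at each knot. Comparing $Y_{\mathrm{opt}}$ with $f$ gives $|Y_{\mathrm{opt}}(x)-f(x)|\le\sqrt v$ for all $n'$. Fix $\sqrt v=cE_N/8$. The function $\pi f$ is feasible for the finite-dimensional problem, and its objective value does not depend on $n'$. Hence $\widehat Y(t)\to f(t)$ at each knot as $n'\to\infty$. So $\widehat Y(x)\to\pi f(x)$, and it suffices to take $n'$ large.
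\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:se}}]
We may assume $D\ge2$. Let $\sigma=\sup_\Omega\sigma_\pi$, which is positive because $\Hilb$ is infinite-dimensional. The claimed bound is at most $c\sqrt\Gamma$, so we may also assume that $\sigma$ is below a small constant. We use the functionals $L_x$ with $q=1$ and $\tau=\sqrt\sigma$.

\emph{Step 1: test functions.} For a smooth $\varphi$ and $t\in[0,1]$, let
\[
g=\varphi'',\qquad\tilde g_t(u)=\varphi''(u)(u-t)^2-2\varphi'(u)(u-t)+2\varphi(u),\qquad\text{so that}\quad\tilde g_t'(u)=g'(u)(u-t)^2 .
\]
For $\varphi_0(u)=10+u^2+u^3$, we have $2\le g\le8$, $g'=6$ and $\tilde g_t\ge10$ on $[0,1]$. Take $\varphi(u)=\varphi_0(u)\zeta(u/\lambda)$, where $\zeta$ is band-limited, $\zeta(0)=1$ and $\lambda$ is a large constant. Then
\[
g\ge1,\qquad g'\ge1,\qquad\tilde g_t\ge g+1\qquad\text{on }[0,1].
\]
Moreover, $g$ and the coefficients of $\tilde g_t$, as a polynomial in $t$, are band-limited.

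Let $\Phi(y)=\exp(-\frac12\sum_{j\ge2}\gamma_j^2(1-y_j)^2)$. On $\Omega$, it is non-decreasing and at least $e^{-\Gamma/2}$. In the RKHS of the variables $y_2,\dots,y_D$, the functions $\Phi$ and $\gamma_j(1-y_j)\Phi$, $j\ge2$, are orthonormal. Indeed, up to sign, they represent the value and the normalized first derivatives at $(1,\dots,1)$.

For a vertex $v=(v_2,\dots,v_D)\in\{0,1\}^{D-1}$ and $j\ge2$, put
\[
W_{j,t,v}(y)=g(y_1)|y_j-v_j|+\tilde g_t(y_1)y_j .
\]
Here $|y_j-v_j|$ equals $y_j$ or $1-y_j$. We have
\begin{equation}\label{eq:W}
W_{j,t,v}\ge g(y_1)|y_j-v_j|,\qquad\partial_1W_{j,t,v}\ge g'(y_1)|y_j-v_j|,\qquad\partial_jW_{j,t,v}\ge1 .
\end{equation}
The product of $\Phi$ with a function in $\Cq_0\cap\Cq_1$ is in $\Cq_1$. Therefore
\[
b_j(v)=\int\chi(t)\,L_{(t,v)}(\Phi W_{j,t,v})\,dt\ge0 .
\]

\emph{Step 2: consequences of accuracy.} For a unit vector $(a_j)_{j\ge2}$, write $\sum_ja_j\gamma_j\Phi W_{j,t,v}=g\otimes P+\tilde g_t\otimes Q$, with
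\[
P=\Phi\sum_ja_j\gamma_j|y_j-v_j|,\qquad Q=\Phi\sum_ja_j\gamma_jy_j .
\]
Both $P$ and $Q$ have norm at most $\sqrt{1+\Gamma}$. Since $P(v)=0$ and $(\Delta\tilde g_t)(t)=O(\tau^2)$, the difference quotient of $g\otimes P+\tilde g_t\otimes Q$ at $(t,v)$ is $O(\sigma)$. By \eqref{eq:parts}, it follows that $\sum_ja_j\gamma_jb_j(v)\le C\sigma$. Let $\bar b_j$ be the average of $b_j(v)$ over the vertices. Averaging over $v$ and optimizing over $a$ gives
\begin{equation}\label{eq:b}
\sum_{j\ge2}\gamma_j^2\bar b_j^{\,2}\le C\sigma^2 .
\end{equation}
Define $\Lambda_vf=\int\chi(t)L_{(t,v)}f\,dt$. Again by \eqref{eq:parts}, $\Lambda_v(g\otimes\Phi)\ge e^{-\Gamma/2}-C\sigma\ge e^{-\Gamma/2}/2$.

\emph{Step 3: packing and signs.} Let $\mathrm{ent}$ be the binary entropy in bits. Choose $\beta\in(0,1/4)$ such that $1-\mathrm{ent}(2\beta)\ge1/(1+\delta)$. Set
\[
\eta=\frac{\beta e^{-\Gamma/2}}{16\|g\|_\infty},\qquad\J=\{j\ge2:\bar b_j\le\eta\},\qquad d=|\J| ,
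\]
where the norm is taken on $[0,1]$. We claim that $d\le(1+\delta)\log_2(2N)$, and may assume $d\ge1$. At least half of the vertices satisfy $\sum_{j\in\J}b_j(v)\le2\eta d$. Let $\rho(v,y)=\sum_{j\in\J}|y_j-v_j|$, and take a maximal set $X$ of such vertices at mutual distance at least $2\beta d$. A ball of radius $2\beta d$ contains at most a fraction $2^{-d(1-\mathrm{ent}(2\beta))}$ of the vertices. Hence $|X|\ge2^{d/(1+\delta)-1}$.

For $\theta\in\{-1,1\}^X$, let $h(y)=\sum_{v\in X}\theta_v(1-\rho(v,y)/(\beta d))_+^2$. This function is $C^1$ on $\Omega$, and at most one term is non-zero at each point. So for $v\in X$ and $j\in\J$,
\[
|h(y)-\theta_v|\le\frac{2\rho(v,y)}{\beta d},\qquad|\partial_jh|\le\frac2{\beta d}.
\]
Let $\kappa=2\|g\|_\infty/(\beta d)$. By \eqref{eq:W}, the two functions $\kappa\sum_{j\in\J}W_{j,t,v}\pm g(y_1)(h-\theta_v)$ are in $\Cq_0\cap\Cq_1$. Multiply them by $\Phi$, apply $L_{(t,v)}$ and integrate against $\chi$. We get
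\[
|\Lambda_v(g\otimes\Phi h)-\theta_v\Lambda_v(g\otimes\Phi)|\le2\kappa\eta d=e^{-\Gamma/2}/4 .
\]
The sign argument gives $N\ge|X|$, which proves the claim.

Finally, by \eqref{eq:b} and the ordering of the $\gamma_j$,
\[
\sum_{j>d+1}\gamma_j^2\le\sum_{j\notin\J\cup\{1\}}\gamma_j^2\le C\sigma^2/\eta^2 .
\]
Since $d+1\le(1+\delta)\log_2(4N)$, the theorem follows.
\end{proof}

\begin{proof}[{\bf Proof of Corollary~\ref{cor:log}}]
If $\prod_jm_j\le N$, then at most $\log_2N$ of the $m_j$ exceed $1$. So $E_N^2\ge\sum_{j>\log_2N}\gamma_j^2$. The lower bounds now follow from Theorem~\ref{thm:anova} and from Theorem~\ref{thm:se} with $\delta=1$, by summing over $2\log_2(4N)<j\le4\log_2(4N)$.

For the upper bounds, let $d=\lfloor\log N/\log(3e^\alpha)\rfloor$. We may assume $d\ge1$, since $\pi_{(1,\dots,1)}$ has bounded error. Take $m_j=\lceil(d/j)^\alpha\rceil+1$ for $j\le d$, and $m_j=1$ for $j>d$. Then $\prod_jm_j\le3^d(d^d/d!)^\alpha\le N$ and $\sum_j\gamma_j^2m_j^{-4}\le Cd^{1-2\alpha}$. This settles the case of Condition~\ref{cond:anova}. For \eqref{eq:se}, the functions in the unit ball satisfy $\|\partial_j^2f\|_\infty\le\sqrt3\gamma_j^2$. Hence
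\[
\sup_\Omega\sigma_{\pi_{\underline m}}\le\Big(\sum_{j>d}\gamma_j^2\Big)^{1/2}+\sum_{j\le d}\frac{\gamma_j^2}{(m_j-1)^2}\le Cd^{1/2-\alpha}+d^{1-2\alpha}\le Cd^{1/2-\alpha}.
\]

For the last statement, the functions $\prod_je^{-\gamma_j^2y_j^2/2}(\gamma_jy_j)^{\nu_j}/\sqrt{\nu_j!}$, indexed by the multi-indices $\nu$, form an orthonormal basis of $\Hilb$ \cite{SHS}. Their squares are at most $\lambda_\nu=\prod_j\gamma_j^{2\nu_j}/\nu_j!$. For $1/(2\alpha)<p<1$,
\[
\sum_\nu\lambda_\nu^p\le\exp\Big(C_p\sum_{j\ge1}j^{-2\alpha p}\Big)=:S<\infty .
\]
Project orthogonally onto the $N$ basis functions with the largest $\lambda_\nu$, and extend this map linearly to $C(\Omega)$ with the same range. Each remaining $\lambda_\nu$ is at most $(S/N)^{1/p}$. Thus $\sigma_\pi^2\le S(S/N)^{1/p-1}$, and it suffices to take $p$ close to $1/(2\alpha)$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:blocks}}]
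For the upper bound, use \eqref{eq:blockadd} with the connected components as $K_1,\dots,K_p$ and with $m=\lfloor(N/D)^{1/d^\star}\rfloor\ge2$. A sum over $\mathcal B$ satisfies $f(x)=f(0)+\sum_l(f(x_{K_l},0)-f(0))$. Each term is interpolated with error at most $Cm^{-2}\max_j\|\partial_j^2f\|_\infty$.

We turn to the lower bound, and write $\varepsilon=\varepsilon_{\mathcal B}(\pi)$. All indices below lie in a largest component $\J$. After relabeling, $1\in\J$. For a function $u$ on $[0,1]$, let $\delta u=u(1)-u(0)$ if $q=1$, and $\delta u=u(1)-2u(1/2)+u(0)$ if $q=2$. Let $\delta_i$ be this operation in the variable $x_i$.

A non-decreasing $u$ is within $\delta u$ of $u(0)$ when $q=1$. A convex $u$ is within $\delta u$ of its chord when $q=2$. Applying this to $\pi(F\pm f)$ gives the following fact.
\begin{itemize}
\item[$(\ast)$] If $F$ dominates $f$, then $|\delta_i\pi f(x)|\le\delta_i\pi F(x)$, and the function $x_i\mapsto\pi f(x)$ is uniformly within $\delta_i\pi F(x)$ of a polynomial of degree less than $q$.
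\end{itemize}
For $i\ne l$, we have $|\delta_i\pi[y_l^q]|\le4\varepsilon$. Define
\[
V_{il}=\sup_{x\in\Omega}\big|\delta_i\pi\big[y_i^q(y_l-x_l)^2\big](x)\big| .
\]
The function in brackets vanishes when $y_l=x_l$. So $V_{il}\le C\varepsilon$ if $i$ and $l$ are linked.

\emph{Propagation along a link.} Let $i,j,l$ be distinct, with $i$ and $j$ linked, and let $\eta=V_{jl}+\varepsilon$. We show that $V_{il}\le C\eta$. Fix $x$ and put $h=(y_l-x_l)^2$. Let $x^t$ be the point $x$ with $x_j$ replaced by $t$, and define
\[
u_r(t)=\delta_i\pi\big[y_i^qy_j^rh\big](x^t),\qquad r=0,1,2,3 .
\]

The function $y_i^qy_j^rh$ is dominated by $F=6(y_j^qh+y_i^q+3y_l^q)$. We have $\delta_j\pi F\le C\eta$ at every point whose $l$th coordinate is $x_l$. Apply $(\ast)$ in direction $j$, with the $i$th coordinate equal to $0$, $1/2$ and $1$. This shows that $u_r$ is uniformly within $C\eta$ of an affine function $p_r(t)=a_r+b_rt$.

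For $t\in[0,1]$ and $r\in\{0,1\}$, the function $y_i^qy_j^r(y_j-t)^2h$ is dominated by $F'=y_i^q(y_j-t)^2+C(y_j^q+y_l^q)$. Since $i$ and $j$ are linked, $\delta_i\pi F'(x^t)\le C\varepsilon$. By $(\ast)$ in direction $i$,
\[
|u_{r+2}(t)-2tu_{r+1}(t)+t^2u_r(t)|\le C\varepsilon .
\]
The two polynomials $p_{r+2}-2tp_{r+1}+t^2p_r$ have degree at most three and are $O(\eta)$ on $[0,1]$. So their coefficients are $O(\eta)$. The coefficients of $t^3$ are $b_0$ and $b_1$, and for $r=0$ the coefficient of $t^2$ is $a_0-2b_1$. Hence $p_0=O(\eta)$ and $|u_0(x_j)|\le C\eta$. This proves $V_{il}\le C\eta$.

\emph{Conclusion.} By induction on the graph distance, $V_{1j}\le C\varepsilon$ for all $j\in\J\setminus\{1\}$. In \eqref{eq:system}, take $w=1$ and $g_r(u)=r!\,u^{r+q}/(r+q)!$. Then $\varepsilon_1\le3\varepsilon$. For $j\in\J\setminus\{1\}$, the function $U_{j,x}=(y_1^q(y_j-x_j)^2+My_j^q)/q!$ does not depend on $x_1$. It dominates itself, and $\delta_1\pi U_{j,x}(x)\le C\varepsilon$. By $(\ast)$, the function $x_1\mapsto\pi U_{j,x}(x)$ is within $C\varepsilon$ of a polynomial annihilated by $\Delta^q$. So \eqref{eq:parts} gives $\varepsilon_j\le C\varepsilon$. Proposition~\ref{prop:rank} now yields $N\ge(c_0/s)^{d^\star}$ whenever $0<s\le c_0$ and $C\varepsilon\le s^2$. Therefore $C\varepsilon\ge c_0^2N^{-2/d^\star}$.
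\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:knots}}]
Write $\nabla_{a,z}f$ for the increment of $f$ along the edge that crosses the gap $a$ at position $z$. Let $H_a$ be the function on $G$ equal to $0$ before the gap $a$ and to $1$ after it. Since $\pi f$ depends only on $f_{|T}$, we may apply $\pi$ to any function defined on $T$.

\emph{Necessity.} A function that is non-decreasing on $T$, for the componentwise order, extends to an element of $\Cq_1$. Indeed, give each point of $G$ the largest value at the knots below it, or the minimum value if there are none, and interpolate multiaffinely. By stability and Farkas' lemma, each edge $(a,z)$ of $G$ has coefficients $c_{st}\ge0$ such that
\[
\nabla_{a,z}\pi f=\sum_{s,t\in T,\ s\le t,\ s\ne t}c_{st}\big(f(t)-f(s)\big)\qquad\text{for all }f .
\]
Let $j$ be the direction of $a$. Taking $f=y_i$ for $i\ne j$ shows that $c_{st}>0$ only if $s$ and $t$ differ in coordinate $j$ alone.

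Consequently, for a gap $b$ in any direction $i$, the restriction of $\pi H_b$ to $G$ depends only on $x_i$. It equals $H_b$ on $T$, which projects onto $T_i$. So $\pi H_b=H_b$ on $G$. Taking $f=H_b$, first with $b\ne a$ and then with $b=a$, we obtain
\begin{equation}\label{eq:average}
\nabla_{a,z}\pi f=\sum_{z'\in T_a}c_{a,z}(z')\,\nabla_{a,z'}f,
\end{equation}
where $c_{a,z}$ is a probability vector on $T_a$. If $f$ is constant on each connected component of $T$, then $\pi f$ is constant on $G$ by \eqref{eq:average}, so $f$ is constant. Thus $T$ is connected.

Let $z$ belong to the smallest box containing $T_a$. Let $b$ be a gap in a direction other than $j$. We claim that $c_{a,z}$ is carried by positions on the same side of $b$ as $z$. This is clear if $T_a$ lies on one side of $b$. Otherwise, take $f=H_aH_b$. By \eqref{eq:average}, the restriction of $\pi f$ to $G$ is a function of $(H_a,H_b)$. This pair takes all four of its values on $T$, so $\pi f=f$ on $G$. Then \eqref{eq:average} reads $\sum_{z'}c_{a,z}(z')H_b(z')=H_b(z)\in\{0,1\}$, which proves the claim. As $b$ is arbitrary, $c_{a,z}$ is the point mass at $z$. Hence $z\in T_a$, and $T_a$ is a box.

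\emph{Sufficiency.} By connectedness, each $T_a$ is non-empty. Let $r_a$ be the coordinatewise nearest-point map onto this box. Assign to the edge $(a,z)$ of $G$ the number $\nabla_{a,r_a(z)}f$. We check that the oriented sum of these numbers around each square of $G$ is zero.

Let $a$ and $b$ be the two gaps of the square. Let $T_{ab}$ be the set of positions, in the other $D-2$ coordinates, of the squares with these gaps whose four vertices are in $T$. Since $T_a$ is a box, $T_{ab}$ is non-empty exactly when $T_a$ has points on both sides of $b$. In that case $T_{ab}$ is the projection of $T_a$ on the other coordinates. The same holds with $a$ and $b$ exchanged. If $T_{ab}$ is empty, opposite edges of the square therefore receive equal numbers. If it is not, the four edges receive the increments of $f$ around one square of $T$. In both cases the sum is zero.

The assigned numbers are thus the increments of a function $u$ on $G$. We normalize it by $u=f$ at one fixed knot. The increments of $u$ and $f$ agree on the edges of $T$, so $u=f$ on $T$. Let $\pi f$ be the piecewise multiaffine interpolant of $u$. If $f$ is affine, then $\nabla_{a,z}f$ does not depend on $z$, and $\pi f=f$. Moreover, $\pi f\in\Cq_1$ if and only if all the assigned numbers are non-negative. This proves stability and item 1.

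\emph{Item 2.} If $\pi$ is $0$-stable, then for $x\in G$ the weights $\phi_t(x)$ form a probability vector on $T$. Under it, each $H_b$ has mean $H_b(x)\in\{0,1\}$. So it is the point mass at $x$, and $x\in T$.

\emph{Item 3.} Write $I_l(a)$ for the factor of the box $T_a$ in direction $l$. We have seen that if $T_{ab}$ is non-empty, then $I_l(a)=I_l(b)$ in every direction other than those of $a$ and $b$. Let $a_1,a_2,a_3$ be the gaps of the cell. For each $l$, those of the sets $I_l(a_1),I_l(a_2),I_l(a_3)$ that are defined therefore coincide. Call the common set $I_l$, and let $B=\prod_lI_l$.

Let $b$ be a gap of $B$, in direction $l$. At least two of the $a_i$ have a direction other than $l$, and for them $T_{a_ib}$ is non-empty. Comparing $b$ with both gives $I_{l'}(b)=I_{l'}$ for all $l'\ne l$. Hence the edges of $T$ that cross $b$ are exactly the edges of $B$ that cross $b$. In particular, $B\subseteq T$ and $B$ contains the cell.
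\end{proof}

\begin{proof}[{\bf Proof of Proposition~\ref{prop:ext}}]
If $p$ is multiaffine, then $\pm p\in\Cq_2$, so $Pp$ is multiaffine. It equals $p$ on $\{0,1\}^D$, so $Pp=p$. By Tietze's theorem and the case $q=0$, the map $P$ is positive. Therefore $Pf(x)=\int f\,d\mu_x$ for a probability measure $\mu_x$ on $F$.

Let $F_j$ be the $j$th projection of $F$. If $h$ is a Lipschitz function of $y_j$, then $Cy_j\pm h\in\Cq_1$ for large $C$. Thus $Cx_j\pm Ph\in\Cq_1$, so $Ph$ depends only on $x_j$. It equals $h$ on $F_j$.

Fix $x$, and let $h$ be the distance from $y_j$ to $[x_j^-,x_j^+]$. Then $Ph$ is convex and vanishes at $x_j^-$ and $x_j^+$. Hence $\int h\,d\mu_x\le0$. It follows that $\mu_x$ is carried by $\prod_j\{x_j^-,x_j^+\}$. Since $\int p\,d\mu_x=p(x)$ for every multiaffine $p$, its weights are those of multiaffine interpolation. For $x\in\prod_jF_j$, it is the point mass at $x$, so $x\in F$.
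\end{proof}

\end{document}
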